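\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{How Far from Filling Is a Linear Convolutional Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

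\begin{document}
\maketitle

\noindent\emph{Abstract.}
A linear convolutional network (LCN) with stride one represents every filter of its end-to-end size exactly when at most one layer has even filter size. We ask how much is lost otherwise. For end-to-end filter size $n+1$ and $r$ layers of even filter size, we study the largest squared distance from a unit filter to the function space. Equivalently, we ask how far a polynomial of degree $n$ can be from having $r$ real roots. For white data and $r=n^{o(1)}$, this quantity is asymptotic to $\pi G_{\lfloor r/2\rfloor-1}/(2\log n)$, where $G_p$ is the $p$-th Landau constant. For $r=n^{\gamma+o(1)}$ with $0<\gamma<1$ and $1/\gamma$ not an integer, it tends to the staircase $1/(2\lfloor 1/\gamma\rfloor)$. For deep networks with a fixed even filter size the limit is $1/2$, except for size two, where it is $1$. For the Bombieri norm, even $n$ and $r\le n/3$, we obtain an exact formula, which is the discrete arcsine law.

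\medskip
\noindent\emph{Key words.} Function space of neural networks, linear convolutional network, worst-case approximation, real roots, Blaschke product, Landau constants, Bombieri norm.

\medskip
\noindent\emph{AMS subject classifications.} 68T07, 14P10, 26C10, 30H10, 41A44.

\section{Introduction}

The function space of a neural network limits what any training method can achieve. Algebraic geometry describes such spaces by their dimension, equations and boundary, and so decides which targets are represented exactly. The smallest attainable loss depends on something else, namely the distance from the target to the function space. A full-dimensional function space can be close to every target, or almost orthogonal to some.

Kohn, Merkh, Mont\'ufar and Trager \cite{KMMT} showed that the function space of a \emph{linear convolutional network} (LCN) with stride one depends on only two numbers: the end-to-end filter size $n+1$ and the number $r$ of layers with even filter size. It consists of the binary forms of degree $n$ with at least $r$ real roots. It is always full-dimensional, and it is \emph{filling}, that is, equal to its ambient space, only for $r\le1$. This criterion treats an architecture with two even layers in the same way as one in which every layer is even. We separate these cases by means of the \emph{filling defect} $\eps(n,r)$, the largest squared distance from a unit filter to the function space.

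\paragraph{Main results}
In Section~\ref{sec:defect} we define the defect and relate it to the square loss. In Section~\ref{sec:hardy} we collect tools from the Hardy space, where real roots become points on a hyperbolic line.

In Section~\ref{sec:white} we treat white data, for which the loss is Euclidean. We prove that
\begin{align*}
\eps(n,r)&\to\frac1{2N} &&\text{if } n^{1/(N+1)}\ll r\ll n^{1/N} &&\text{(Theorem~\ref{thm:stairs})},\\
\eps(n,r)&\sim\frac{\pi}{2\log n}\sum_{i=0}^{\lfloor r/2\rfloor-1}\binom{2i}{i}^216^{-i} &&\text{if } 2\le r=n^{o(1)} &&\text{(Theorem~\ref{thm:landau})}.
\end{align*}
The top step $1/2$ extends to $r\le(n+3)/2$. The defect tends to $0$ if and only if $r=n^{o(1)}$, and to $1$ if and only if $r/n\to1$ (Corollary~\ref{cor:ends}). The constant in the second line comes from two inequalities for Blaschke products with real zeros: a higher-order Fej\'er--Riesz inequality and a rearrangement inequality.

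In Section~\ref{sec:bombieri} we turn to the Bombieri norm, which \cite{KMMT} singles out for its small number of critical points. For even $n$ and $r\le n/3$, we show that $(\x^2+\y^2)^{n/2}$ is a hardest target and that the defect equals
\[
2^{-n}\sum_{i<r/2}\binom{2i}{i}\binom{n-2i}{n/2-i}\qquad\text{(Theorem~\ref{thm:bombieri})}.
\]

In all three theorems the upper bound uses only polynomials with a real root of multiplicity $r-1$. In these ranges, the whole function space therefore has the same worst-case error, to leading order, as a single multiple root locus.

\paragraph{Overview of previous works}
\emph{Function spaces of LCNs.} The description in \cite{KMMT} was extended to arbitrary strides in \cite{KMST}. Complex critical points of the square loss are counted in \cite{Sh}, and gradient flow is shown to converge to a critical point in \cite{DRT}. These works do not estimate the optimal loss. Zhou \cite{Zhou} factors any filter exactly into short filters by allowing extra depth, so that the network's end-to-end filter is longer than the target. Approximation rates for dilated linear networks with many channels are given in \cite{JLL}. We are not aware of earlier work on the defect of a stride-one architecture.

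\emph{Distance problems for polynomials.} The nearest polynomial with a real root is computed in \cite{HKL}, and critical points of the distance to multiple root loci are studied in \cite{LS}. Raffalli \cite{Raf} asked which forms are farthest from the real discriminant in the Bombieri norm, and the real-rooted binary case was settled in \cite{KMP}. For $r=2$, our problem is the case of forms without real roots in Raffalli's question. For larger $r$ the problems differ, since a target may have to cross the discriminant many times to reach the function space.

\emph{Counting real roots.} A polynomial of degree $n$ whose two extreme coefficients are not small has at most about $\sqrt n$ real roots \cite{ET,BEK}. This classical phenomenon accounts for the top step of the staircase. For the other steps we localize the Erd\H{o}s--Tur\'an argument at several hyperbolic scales and prove matching upper bounds. Further borrowed ideas are credited where we use them.

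\paragraph{Notation}
We write $\RR[x]_{\le n}$ for the real polynomials of degree at most $n$, and $f_j$ for the coefficient of $x^j$ in $f$. Norms and inner products without a subscript are Euclidean in the coefficients. Limits are taken as $n\to\infty$, and $r$ may depend on $n$. The relation $a\ll b$ means $a/b\to0$.

\section{The filling defect}\label{sec:defect}

Consider an LCN with one channel, one-dimensional convolutions, stride one, and filter sizes $k_1,\dots,k_L$. Put
\[
n=\sum_{i=1}^L(k_i-1),\qquad r=|\{i: k_i\text{ is even}\}|.
\]
Then $r\le n$ and $r\equiv n\pmod 2$, and we consider only such pairs. We identify an end-to-end filter $w\in\RR^{n+1}$ with the polynomial $\sum_jw_jx^j$. Real roots are counted with multiplicity in $\RR\cup\{\infty\}$, where a polynomial of degree $n-j$ has a $j$-fold root at $\infty$. By \cite[Lemma~4.2]{KMMT}, the function space is
\[
\M_{n,r}=\{w\in\RR[x]_{\le n}: w=0\text{ or $w$ has at least $r$ real roots}\}.
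\]
This set is closed and invariant under scalar multiplication. It is also invariant under the \emph{reversal} $w^*(x)=x^nw(1/x)$, which is an isometry. Non-real roots come in pairs, so
\begin{equation}\label{eq:parity}
w\in\M_{n,r}\quad\text{as soon as $w$ has $r-1$ real roots.}
\end{equation}

\begin{definition}
The \emph{filling defect} is $\eps(n,r)=\max_{\|u\|=1}\dist(u,\M_{n,r})^2$, where $u$ ranges over $\RR[x]_{\le n}$.
\end{definition}

For white input data, the square loss with target filter $u$ is proportional to $\|u-w\|^2$ \cite[Section~6.1]{KMMT}. Hence $\eps(n,r)$ is the worst ratio, over noiseless targets, of the globally optimal loss to the loss of the zero filter. If other data induce a quadratic form on filters with condition number $C$, this ratio changes by a factor between $1/C$ and $C$. The defect vanishes for $r\le1$, and from now on we assume $r\ge2$.

\begin{lemma}\label{lem:window}
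We have $\eps(n,r)\le1-\lceil\frac{n+1}{n-r+2}\rceil^{-1}$. In particular, $\eps(n,r)\le\frac12$ if $r\le\frac{n+3}2$.
\end{lemma}

\begin{proof}
A polynomial supported on $n-r+2$ consecutive coefficients has at least $r-1$ roots in $\{0,\infty\}$, so it lies in $\M_{n,r}$. Cover the coefficients of $u$ by such windows and keep the heaviest one.
\end{proof}

\begin{example}
For filter sizes $(2,2)$, the squared distance from $(1+x^2)/\sqrt2$ to the polynomials vanishing at $\theta$ is $\frac12(1+\theta^2)^2/(1+\theta^2+\theta^4)\ge\frac12$. Thus $\eps(2,2)=\frac12$.
\end{example}

\section{Real roots and the Hardy space}\label{sec:hardy}

Let $H^2$ be the Hilbert space of real power series with square-summable coefficients. For $\tau\in\RR$ put
\[
\theta_\tau=\tanh\frac\tau2,\qquad
b_\tau(x)=\frac{x-\theta_\tau}{1-\theta_\tau x},\qquad
\kappa_\tau(x)=\frac{\sqrt{1-\theta_\tau^2}}{1-\theta_\tau x},\qquad
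U_\tau f=\kappa_\tau\cdot(f\circ b_\tau).
\]
We recall some standard facts; see \cite{GMR} for background. The $U_\tau$ form a one-parameter group of isometries of $H^2$, and $b_\tau(\theta_\sigma)=\theta_{\sigma-\tau}$. Moreover,
\[
\langle f,\kappa_\tau\rangle=\sqrt{1-\theta_\tau^2}\,f(\theta_\tau),\qquad
\langle\kappa_\tau,\kappa_\sigma\rangle=\sech\frac{\tau-\sigma}2 .
\]
A finite multiset $\T\subset\RR$ defines the Blaschke product $B=\prod_{\tau\in\T}b_\tau$ and the \emph{model space} $\K_\T=(BH^2)^\perp$. This space consists of the functions $p/\prod_{\tau\in\T}(1-\theta_\tau x)$ with $\deg p<|\T|$. The orthogonal projection $\Pi_\T$ onto $\K_\T$ annihilates exactly the functions that vanish, with multiplicity, at the points $\theta_\tau$, $\tau\in\T$. Writing $\beta_\T(\sigma)=B(\theta_\sigma)=\prod_{\tau\in\T}\tanh\frac{\sigma-\tau}2$, we have
\begin{equation}\label{eq:kernel}
\langle\Pi_\T\kappa_\tau,\kappa_\sigma\rangle=\bigl(1-\beta_\T(\tau)\beta_\T(\sigma)\bigr)\sech\frac{\tau-\sigma}2\ \ge0 .
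\end{equation}
If $\T$ consists of $m$ copies of $\tau$, we write $\K_{\tau,m}$ and $\Pi_{\tau,m}$. The functions $U_\tau x^j$ with $j<m$ form an orthonormal basis of $\K_{\tau,m}$. We also use the elementary bound
\begin{equation}\label{eq:tanh}
\tanh(y/2)\le\exp(-2e^{-y})\qquad(y\ge0).
\end{equation}

The first lemma says that $\K_\T$ is concentrated on degrees up to about $S(\T)=\sum_{\tau\in\T}e^{|\tau|}$.

\begin{lemma}\label{lem:tail}
For $\T\neq\emptyset$, $\varphi\in\K_\T$ and $J\ge0$, we have $(\sum_{j\ge J}\varphi_j^2)^{1/2}\le3e^{-J/S(\T)}\|\varphi\|$.
\end{lemma}

\begin{proof}
Let $S=S(\T)$ and $R=\frac{2S+1}{2S-1}\ge e^{1/S}$. The poles of $B$ lie outside the circle $|x|=R$. On this circle the maximum of $|b_\tau|$ is $\frac{1+y_\tau}{1-y_\tau}$, where $y_\tau=e^{|\tau|}/(2S)$. The $y_\tau$ sum to $\frac12$ and $\log\frac{1+y}{1-y}$ is superadditive, so $|B|\le3$ there. The function $\varphi/B$ is analytic on $|x|\ge1$, including $\infty$. Its quadratic mean on $|x|=R$ is therefore at most $\|\varphi\|$. Hence $\sum_j\varphi_j^2R^{2j}\le9\|\varphi\|^2$.
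\end{proof}

The second lemma says that an $m$-fold root occupies an interval of length about $2\log m$ on the $\tau$-axis.

\begin{lemma}\label{lem:overlap}
We have $\|\Pi_{\sigma,m}\Pi_{\tau,m}\|\le4m\,e^{-|\tau-\sigma|/2}$.
\end{lemma}

\begin{proof}
After conjugating by $U_\sigma$, we may assume $\sigma=0$. A unit vector $\varphi\in\K_{\tau,m}$ satisfies $|\varphi|^2\le m|\kappa_\tau|^2$ in the unit disc, by Cauchy--Schwarz. Averaging over the circle $|x|^2=1-1/m$ gives $\sum_j\varphi_j^2(1-1/m)^j\le m^2(1-\theta_\tau^2)$. Since $(1-1/m)^j\ge\frac14$ for $j<m$, we get $\|\Pi_{0,m}\varphi\|\le2m\sech(\tau/2)$.
\end{proof}

Let $f^\flat$ be the truncation of $f\in H^2$ to degrees less than $n/2$. Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:late}
\|\Pi_\T g\|\le3e^{-n/(2S(\T))}\|g\|\qquad\text{whenever }g^\flat=0 .
\end{equation}
Every $v\in\RR[x]_{\le n}$ satisfies
\begin{equation}\label{eq:halves}
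\|v^\flat\|^2+\|(v^*)^\flat\|^2\le\|v\|^2 .
\end{equation}
When we bound $\dist(u,\M_{n,r})$ from above for a unit vector $u$, we may therefore assume $\|u^\flat\|^2\le\frac12$.

\begin{lemma}\label{lem:transfer}
Let $m=r-1$, let $|\tau|\le\log\frac n{mA}$, and suppose that $\eta=3e^{-A/2}<1$. Then every unit vector $u\in\RR[x]_{\le n}$ satisfies $\dist(u,\M_{n,r})\le(\|\Pi_{\tau,m}u^\flat\|+\eta)/(1-\eta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:parity}, $\M_{n,r}$ contains the subspace of polynomials with an $m$-fold root at $\theta_\tau$. The orthogonal complement of this subspace in $\RR[x]_{\le n}$ consists of the truncations $\tilde\varphi$ to degree $n$ of the functions $\varphi\in\K_{\tau,m}$. Lemma~\ref{lem:tail} gives $\|\tilde\varphi\|\ge(1-\eta)\|\varphi\|$ and $\langle u,\tilde\varphi\rangle=\langle u,\varphi\rangle\le(\|\Pi_{\tau,m}u^\flat\|+\eta)\|\varphi\|$.
\end{proof}

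\section{The defect for white data}\label{sec:white}

The following picture guides the proofs. The real points inside and outside the unit circle form two almost independent segments, each of effective length $2\log n$. A root of multiplicity $r-1$ removes the part of the target that lies over an interval of length $2\log r$. The network looks for a light interval, and a hard target makes every interval heavy.

\subsection{Many even filters}

\begin{theorem}\label{thm:stairs}
Fix an integer $N\ge1$ and suppose that $r\gg n^{1/(N+1)}$. If $N\ge2$, suppose also that $r\ll n^{1/N}$, and if $N=1$, that $r\le(n+3)/2$. Then $\eps(n,r)\to1/(2N)$.
\end{theorem}

For the lower bound, we show that a polynomial which correlates with $\kappa_\sigma$ has few real roots near $\theta_\sigma$. Part b) of the next lemma is a localized form of the argument of Erd\H{o}s and Tur\'an \cite{ET}.

\begin{lemma}\label{lem:count}
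Let $w\in\RR[x]_{\le n}$ satisfy $\|w\|\le1$ and $|\langle w,\kappa_\sigma\rangle|\ge\delta>0$. Let $\ell=1+\log(1/\delta)$ and $D>0$.
\begin{enumerate}
\item[a)] The polynomial $w$ has at most $\ell e^D/2$ roots in $[\theta_{\sigma-D},\theta_{\sigma+D}]$.
\item[b)] If $\sigma\ge0$, it has at most $4ne^{-\sigma-D}+8\ell e^D$ roots in $[\theta_{\sigma+D},1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $B$ be the Blaschke product of these roots and let $Z$ be their number. Since $\|w/B\|\le1$, inequality \eqref{eq:tanh} gives $\delta\le|B(\theta_\sigma)|\le\exp(-2Ze^{-D})$.

b) Let $z_1,\dots,z_n$ be the complex roots of $w$, where those outside the closed unit disc, including $\infty$, are replaced by their reciprocals. Choose $c>0$ so that $Q=c\prod_i(1-z_ix)$ has the same modulus as $w$ on the unit circle. Then $|Q|\ge|w|$ in the disc, and the polynomial $F=Q/\kappa_\sigma$ has no zeros in the open disc. Let $d\omega=|\kappa_\sigma(e^{it})|^2dt/2\pi$ be the harmonic measure at $\theta_\sigma$. We have
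\[
\int|F|^2d\omega\le1,\qquad\int\log|F|\,d\omega=\log|F(\theta_\sigma)|\ge\log\delta .
\]
Since $2\log^+y\le y^2$, it follows that $\int\bigl|\log|F|\bigr|\,d\omega\le\ell$.

Put $\rho=\theta_{\sigma+D}$. Differentiating the Herglotz representation of $\log F$ gives
\[
\Bigl|\frac{F'(\rho)}{F(\rho)}\Bigr|\le\ell\max_{|\zeta|=1}\frac{2|\zeta-\theta_\sigma|^2}{(1-\theta_\sigma^2)|\zeta-\rho|^2}=\frac{2\ell e^{-\sigma}}{(1-\rho)^2},
\]
where the maximum is attained at $\zeta=1$ because $0\le\theta_\sigma\le\rho$. As $\kappa_\sigma'(\rho)/\kappa_\sigma(\rho)\ge0$, we obtain
\[
\sum_{i=1}^n\operatorname{Re}\frac{1+z_i\rho}{1-z_i\rho}=n-2\rho\frac{Q'(\rho)}{Q(\rho)}\le n+\frac{4\ell e^{-\sigma}}{(1-\rho)^2}.
\]
All terms on the left are positive, and each root in $[\rho,1]$ contributes at least $1/(2(1-\rho))$. The claim follows from $e^{-\sigma-D}\le1-\rho\le2e^{-\sigma-D}$.
\end{proof}

\begin{proposition}\label{prop:lower}
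For every integer $N\ge1$, with $q=n^{1/(N+1)}$,
\[
\sqrt{\eps(n,r)}\ \ge\ \Bigl(2N\Bigl(1+\frac4{q-1}\Bigr)\Bigr)^{-1/2}-6e^{-q^2/2}-\exp\Bigl(1-\frac r{(N+48)q}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $D=\log q$ and $\sigma_i=(2i-N-1)D$ for $i=1,\dots,N$. Our target is a sum of $2N$ truncated geometric sequences:
\[
f=\sum_{i=1}^N\kappa_{\sigma_i},\qquad u=f^\flat+(f^\flat)^* .
\]
Since $\langle\kappa_{\sigma_i},\kappa_{\sigma_j}\rangle\le2q^{-|i-j|}$, both $\|f\|$ and $\|u\|$ are at most $C=(2N(1+\frac4{q-1}))^{1/2}$. Moreover, $\langle f,\kappa_{\sigma_i}\rangle\ge1$, $(u-f)^\flat=0$ and $e^{|\sigma_i|}\le n/q^2$. So \eqref{eq:late} gives
\begin{equation}\label{eq:corr}
\langle u,\kappa_{\sigma_i}\rangle\ge1-6Ce^{-q^2/2}\qquad\text{for all }i.
\end{equation}

Let $w$ be a nearest point to $u$ in the cone $\M_{n,r}$. Then $\|w\|\le\|u\|\le C$. Let $C\delta$ be the smallest of the $2N$ numbers $|\langle w,\kappa_{\sigma_i}\rangle|$ and $|\langle w^*,\kappa_{\sigma_i}\rangle|$. Suppose that $\delta>0$. We apply Lemma~\ref{lem:count} to $w/C$, using part a) at every $\sigma_i$ and part b) at $\sigma_N$. After substituting $-x$ for $x$, we also use part b) at $\sigma_1$. The corresponding intervals cover $[-1,1]$, and $ne^{-\sigma_N-D}=q$. Hence $w$ has at most $(N/2+24)\ell q$ roots in $[-1,1]$. The same holds for $w^*$, so $r\le(N+48)\ell q$. This means that
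\[
\delta\le\exp\Bigl(1-\frac r{(N+48)q}\Bigr),
\]
which is also true if $\delta=0$. Since $u=u^*$, we may assume that $|\langle w,\kappa_{\sigma_i}\rangle|=C\delta$ for some $i$. Then \eqref{eq:corr} gives $\|u-w\|\ge1-6Ce^{-q^2/2}-C\delta$, while $\|u-w\|\le C\sqrt{\eps(n,r)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stairs}]
Proposition~\ref{prop:lower} gives the lower bound, and Lemma~\ref{lem:window} gives the upper bound for $N=1$. Let $N\ge2$, $m=r-1$ and $A=(n/m^N)^{1/2}$, so that $A\to\infty$. Choose $N$ equally spaced points $\tau_i$ from $-\log\frac n{mA}$ to $\log\frac n{mA}$. Their spacing $d$ satisfies $e^{d/2}=mA^{1/(N-1)}$. By Lemma~\ref{lem:overlap}, the product of two distinct projections $\Pi_{\tau_i,m}$ has norm $o(1)$, so $\|\sum_i\Pi_{\tau_i,m}\|\le1+o(1)$. If $\|u^\flat\|^2\le\frac12$, then $\|\Pi_{\tau_i,m}u^\flat\|^2\le\frac1{2N}+o(1)$ for some $i$. Lemma~\ref{lem:transfer} completes the proof.
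\end{proof}

\subsection{Few even filters}

The \emph{Landau constants} \cite{Lan} are $G_p=\sum_{i=0}^p\binom{2i}i^216^{-i}$. By Stirling's formula, $G_p\sim\frac1\pi\log p$ as $p\to\infty$.

\begin{theorem}\label{thm:landau}
If $r\ge2$ and $\log r=o(\log n)$, then
\[
\eps(n,r)=(1+o(1))\,\frac{\pi\,G_{\lfloor r/2\rfloor-1}}{2\log n}.
\]
\end{theorem}

\begin{example}
The limit of $\eps(n,r)\log n$ is $\pi/2$ for two or three even filters, $5\pi/8$ for four or five, and $89\pi/128$ for six or seven.
\end{example}

Write $(1-x^2)^{-1/2}=\sum_jc_jx^j$ and $\Gamma_m=\sum_{j<m}c_j^2$, so that $\Gamma_{r-1}=G_{\lfloor r/2\rfloor-1}$. The number $\Gamma_m$ is the sum of the first $\lceil m/2\rceil$ terms of a decreasing positive sequence. Hence $\Gamma_a+\Gamma_b\ge\Gamma_{a+b}$.

The theorem rests on two inequalities in which the same constant $\Gamma_m$ appears. The first bounds the average cost of an $m$-fold root. For $m=1$ it is the Fej\'er--Riesz inequality $\int_{-1}^1f^2\,dx\le\pi\|f\|^2$ \cite{FR}.

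\begin{proposition}\label{prop:FR}
For all $f\in H^2$ and $m\ge1$, we have $\int_\RR\|\Pi_{\tau,m}f\|^2d\tau\le2\pi\Gamma_m\|f\|^2$.
\end{proposition}

\begin{proof}
For compactly supported $F\in L^2(\RR,\RR^m)$, let $VF=\int\sum_{j<m}F_j(\tau)U_\tau x^j\,d\tau$. The integral in the statement is $\|V^*f\|^2$, so it suffices to bound $\|V\|^2$. The quadratic form $\|VF\|^2$ is given by convolution with the matrix function $C(\tau)=(\langle U_\tau x^j,x^i\rangle)_{i,j<m}$, which is integrable by Lemma~\ref{lem:overlap}. Since the form is nonnegative, the Fourier transform $\widehat C(\xi)$ is positive semidefinite for every $\xi$. Therefore
\[
\|V\|^2\le\sup_\xi\tr\widehat C(\xi)\le\int_\RR|\tr C(\tau)|\,d\tau .
\]
Put $\theta_\tau=\sin\phi$, so that $d\tau=2\,d\phi/\cos\phi$. Extracting the coefficient of $x^j$ in $\kappa_\tau b_\tau^j$ gives
\[
C_{jj}(\tau)=\cos\phi\sum_{i=0}^j\binom ji\binom{j+i}i(-\sin^2\phi)^i=\cos\phi\;P_j(\cos2\phi),
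\]
where $P_j$ is the Legendre polynomial. Fej\'er \cite{Fej} proved that $\sum_{j<m}P_j\ge0$ on $[-1,1]$. We may thus drop the absolute value. The constant Fourier coefficient of $P_j(\cos\psi)$ is $c_j^2$, as one reads off from the generating function $\sum_jP_j(\cos\psi)z^j=(1-ze^{i\psi})^{-1/2}(1-ze^{-i\psi})^{-1/2}$. Hence $\int C_{jj}\,d\tau=2\pi c_j^2$.
\end{proof}

The second inequality says that coinciding roots are cheapest for a target spread evenly along the $\tau$-axis. Its proof is a monotone rearrangement, in the spirit of those used for nonlocal phase transitions \cite{AB}.

\begin{proposition}\label{prop:energy}
Every multiset $\T\subset\RR$ of size $m$ satisfies
\[
\mathcal E(\T):=\iint_{\RR^2}\bigl(1-\beta_\T(\tau)\beta_\T(\sigma)\bigr)\sech\frac{\tau-\sigma}2\,d\tau\,d\sigma\ \ge\ 4\pi^2\Gamma_m,
\]
with equality if all points of $\T$ coincide.
\end{proposition}

\begin{proof}
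Let $f^T=\int_{-T}^T\kappa_\tau\,d\tau$. By \eqref{eq:kernel}, $\mathcal E(\T)=\lim_{T\to\infty}\|\Pi_\T f^T\|^2$. The $j$-th coefficient of $f^T$ tends to $2\int_{-1}^1\theta^j(1-\theta^2)^{-1/2}d\theta=2\pi c_j$. This proves the equality for $m$ copies of $0$, and $\mathcal E$ is translation invariant. The limit formula also shows that removing a point from $\T$ does not increase $\mathcal E$. The case $m=0$ is trivial, and $\Gamma_m=\Gamma_{m-1}$ for even $m\ge2$. So we may assume that $m$ is odd.

Let $\T=\{\tau_1,\dots,\tau_m\}$. Take independent random variables $R_i\ge0$ with distribution function $\tanh(y/2)$, and put
\[
R=\max_iR_i,\qquad F(\tau)=\prod_{i=1}^m\sign(\tau-\tau_i)\,\mathbf 1_{\{|\tau-\tau_i|>R_i\}} .
\]
The expectation of $F$ is $\beta_\T$. Let $F^+$ and $F^-$ arise from $F$ by replacing the value $0$ with $1$ and $-1$, respectively. Both functions equal $-1$ near $-\infty$ and $1$ near $+\infty$. Define $a^\pm$ by $\int(F^\pm(\tau)-\sign(\tau-a^\pm))\,d\tau=0$. Then $a^--a^+$ is the measure of the zero set of $F$, which is at least $2R$.

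Let tildes denote an independent copy of this construction. We have $F=\frac12(F^++F^-)$, and $1-gh=|g-h|$ for $g,h\in\{\pm1\}$. So for each $z\in\RR$,
\[
\int\bigl(1-F(\tau)\tilde F(\tau-z)\bigr)d\tau
=\frac14\sum_{s,t\in\{\pm\}}\int|F^s(\tau)-\tilde F^t(\tau-z)|\,d\tau
\ge\frac12\sum_{s,t\in\{\pm\}}|z-a^s+\tilde a^t| .
\]
We integrate against $\sech(z/2)$ and take expectations. With the even convex function $\Phi(y)=\frac12\int|z-y|\sech(z/2)\,dz$, this gives
\[
\mathcal E(\T)\ge\mathbb E\sum_{s,t}\Phi(a^s-\tilde a^t).
\]
The four arguments have the form $c\pm\rho\pm\tilde\rho$ with $\rho\ge R$ and $\tilde\rho\ge\tilde R$. Their sum under $\Phi$ is even and convex in each of $c,\rho,\tilde\rho$. Hence $\mathcal E(\T)\ge\mathbb E\sum\Phi(\pm R\pm\tilde R)$, where the sum runs over the four choices of signs. The right-hand side depends only on $m$. If all $\tau_i=0$, then $F^\pm(\tau)=\sign(\tau\pm R)$ almost everywhere and every step is an equality. So the right-hand side equals $4\pi^2\Gamma_m$.
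\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landau}]
Put $m=r-1$ and $\Gamma=\Gamma_m\ge1$.

\emph{Upper bound.} Let $T=\log\frac n{m\log n}\sim\log n$. If $\|u^\flat\|^2\le\frac12$, Proposition~\ref{prop:FR} yields some $\tau\in[-T,T]$ with $\|\Pi_{\tau,m}u^\flat\|^2\le\pi\Gamma/(2T)$. Now apply Lemma~\ref{lem:transfer} with $A=\log n$, so that $\eta=3/\sqrt n$.

\emph{Lower bound for $\log r\ge(\log n)^{1/4}$.} We use Proposition~\ref{prop:lower} with
\[
N+1=\Bigl\lceil\frac{\log n}{\log r-2\log\log n}\Bigr\rceil .
\]
Then $N\sim\log n/\log r$, and $\log n\le q\le r/\log^2n$ for large $n$. The two subtracted terms are $O(n^{-1/2})$. Thus $\eps(n,r)\ge(1-o(1))\log r/(2\log n)$, and $\log r\sim\pi\Gamma$.

\emph{Lower bound for $\log r\le(\log n)^{1/4}$.} Now put $A=(\log n)^{1/4}$ and $T=\log(n/A)$. Note that $\Gamma=O(A)$. Our target is
\[
f=\int_{-T}^T\kappa_\tau\,d\tau+A^{3/2}(\kappa_T+\kappa_{-T}),\qquad u=f^\flat+(f^\flat)^* .
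\]
The two extra terms in $f$ will keep the roots of a good approximation away from $\pm1$. Since $\int\sech(z/2)\,dz=2\pi$, we have $\|f\|\le\sqrt{4\pi T}+2A^{3/2}$. Hence $\|u\|^2\le(8\pi+o(1))\log n$. Let $w\in\M_{n,r}$ and $v=u-w$, and suppose that $\|v\|^2\le4\pi^2\Gamma=O(A)$. It suffices to show that $\|v\|^2\ge4\pi^2\Gamma-o(1)$.

\emph{Step 1: $w$ has at most one real root with $\theta_T\le|x|\le1/\theta_T$.} The series $f$ is even, with $f_j\ge2A^2n^{-1/2}\theta_T^j$ for even $j$. Since $\theta_T\ge1-2A/n$, there is an absolute constant $c>0$ with
\begin{equation}\label{eq:guard}
\sum_{j\le n/A}f_jx^j\ge cA\sqrt n\qquad\text{for }\theta_T\le|x|\le1 .
\end{equation}
On the other hand, $|v(x)|\le\sqrt{n+1}\,\|v\|=O(\sqrt{An})$ for $|x|\le1$. If $x>0$ or $n$ is even, all terms of $u(x)$ are nonnegative, and so $w(x)\neq0$. In particular $w\ne0$. The same argument applies to $w^*$.

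It remains to exclude two roots in $[-1/\theta_T,-\theta_T]$ when $n$ is odd. In that case Rolle's theorem gives a critical point $x\in[\theta_T,1/\theta_T]$ of $x^{-n/2}w(-x)$. After reversing $w$ if necessary, we have $x\le1$. The functional $\lambda(g)=\sum_{j=0}^n(1-2j/n)(-x)^jg_j$ then vanishes at $w$ and has norm at most $\sqrt{n+1}$. The nonzero coefficients of $u$ have even index below $n/2$ and odd index above $n/2$. So all terms of $\lambda(u)$ are nonnegative, and \eqref{eq:guard} gives $\lambda(v)=\lambda(u)\ge\frac c2A\sqrt n$. This contradicts $\|v\|=O(\sqrt A)$.

Let $\T$ and $\T'$ be the multisets of those $\tau\in(-T,T)$ for which $\theta_\tau$ is a root of $w$ and of $w^*$, respectively. By Step~1, $|\T|+|\T'|\ge m$.

\emph{Step 2: $S(\T)=O(A^{-2})\,e^T$.} Consider a submultiset $\mathcal U\subset\T$ with $S(\mathcal U)\le2e^T$. We have $\Pi_{\mathcal U}w=0$, $(u-f)^\flat=0$ and $\|u-f\|=O(A^2)$. So \eqref{eq:late} gives
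\begin{equation}\label{eq:vf}
\|\Pi_{\mathcal U}v-\Pi_{\mathcal U}f\|=O(A^2e^{-A/4}).
\end{equation}
In particular, $\|\Pi_{\mathcal U}f\|^2=O(A)$. Since the kernel \eqref{eq:kernel} is nonnegative, we also have
\[
\|\Pi_{\mathcal U}f\|^2\ge A^3\bigl(1-\beta_{\mathcal U}(\pm T)^2\bigr)\ge A^3\Bigl(1-\exp\Bigl(-4\sum_{\tau\in\mathcal U}e^{\pm\tau-T}\Bigr)\Bigr),
\]
by \eqref{eq:tanh}. Therefore $S(\mathcal U)=O(A^{-2})\,e^T$. Each point of $\T$ contributes at most $e^T$ to $S(\T)$. If $S(\T)$ exceeded $2e^T$, we could choose $\mathcal U$ with $e^T<S(\mathcal U)\le2e^T$, a contradiction. So we may take $\mathcal U=\T$.

\emph{Step 3: $\|\Pi_\T f\|^2\ge\mathcal E(\T)-o(1)$.} By \eqref{eq:kernel}, $\|\Pi_\T f\|^2$ is at least the part of the integral $\mathcal E(\T)$ over $[-T,T]^2$. We have $1-\prod y_i\le\sum(1-y_i)$ for $y_i\in[-1,1]$, and $1-\tanh(y/2)\le2e^{-y}$ for all real $y$. With $S=S(\T)$, this gives
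\[
1-\beta_\T(\tau)\beta_\T(\sigma)\le2\min\{1,S(e^{-\tau}+e^{-\sigma})\}\le2S^{1/4}(e^{-\tau/4}+e^{-\sigma/4}).
\]
So the half-plane $\tau>T$ contributes $O((Se^{-T})^{1/4})=o(1)$ to $\mathcal E(\T)$. By symmetry, so do the half-planes $\tau<-T$, $\sigma>T$ and $\sigma<-T$.

\emph{Step 4.} By \eqref{eq:late} and \eqref{eq:vf}, we have $\|v^\flat\|\ge\|\Pi_\T v^\flat\|\ge\|\Pi_\T f\|-O(A^2e^{-A/4})$. Since $\|\Pi_\T f\|=O(\sqrt A)$, Step~3 and Proposition~\ref{prop:energy} give $\|v^\flat\|^2\ge4\pi^2\Gamma_{|\T|}-o(1)$. The same reasoning applies to $v^*=u-w^*$ and $\T'$. By \eqref{eq:halves},
\[
\|v\|^2\ge4\pi^2(\Gamma_{|\T|}+\Gamma_{|\T'|})-o(1)\ge4\pi^2\Gamma-o(1).\qedhere
\]
\end{proof}

\subsection{Asymptotically filling architectures}

We can now decide when the defect approaches either of its extreme values.

\begin{corollary}\label{cor:ends}
We have $\eps(n,r)\to0$ if and only if $\log r=o(\log n)$. We have $\eps(n,r)\to1$ if and only if $r/n\to1$.
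\end{corollary}

\begin{proof}
If $\log r=o(\log n)$, the defect tends to $0$ by Theorem~\ref{thm:landau}. Otherwise $r\ge n^\gamma$ along a subsequence, for some $\gamma>0$. Proposition~\ref{prop:lower} with a fixed $N>1/\gamma$ then bounds the defect away from $0$ along that subsequence. By Lemma~\ref{lem:window}, $\eps(n,r)\to1$ forces $r/n\to1$.

Conversely, suppose that $p=n-r+2$ is $o(n)$, and let $w\in\M_{n,r}$ be a unit vector. Write $|w(e^{it})|^2=Q(\cos t)$. The roots of the polynomial $Q$ are the numbers $(z+1/z)/2$, where $z\ne0,\infty$ is a root of $w$. All but at most $n-r$ of them lie in $\RR\setminus(-1,1)$. By Rolle's theorem, $Q$ is constant or has at most $n-r+1$ critical points in $(-1,1)$. For each $\lambda>0$, the set $I=\{t\in[0,\pi]:|w(e^{it})|>\lambda\}$ is thus a union of at most $p$ intervals. Its measure is at most $\pi/\lambda^2$.

Let $N=\lfloor\sqrt{n/p}\rfloor$, $M=\lfloor n/N\rfloor$ and $u=N^{-1/2}\sum_{j<N}x^{jM}$. The function $|u(e^{it})|^2$ has period $2\pi/M$ and mean $1$. The mean of $|u(e^{it})|$ is $O(N^{-1/2}\log N)$, by the usual estimate for the Dirichlet kernel. Using Cauchy--Schwarz on $I$ and $|w|\le\lambda$ off $I$, we obtain
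\[
|\langle u,w\rangle|\le(\lambda^{-2}+2p/M)^{1/2}+O(\lambda N^{-1/2}\log N).
\]
For $\lambda=N^{1/4}$ this tends to $0$ uniformly in $w$. Hence $\dist(u,\M_{n,r})\to1$.
\end{proof}

\section{The defect for the Bombieri norm}\label{sec:bombieri}

In this section $n=2\nu$ is even, and hence so is $r$. We view filters as binary forms of degree $n$ in $\x,\y$. The \emph{Bombieri inner product} $\langle\cdot,\cdot\rangle_B$ has the orthonormal basis $e_j=\binom nj^{1/2}\x^{n-j}\y^j$, and it is invariant under orthogonal changes of variables. It arises from the square loss for suitably normalized data \cite[Section~6.2]{KMMT}. Let $\eps_B(n,r)$ be the filling defect for this norm, and put
\[
\alpha(n,r)=2^{-n}\sum_{i<r/2}\binom{2i}i\binom{n-2i}{\nu-i}.
\]
This is the distribution function of the discrete arcsine law. It tends to $\frac2\pi\arcsin\sqrt c$ if $r/n\to c$ \cite[Chapter~III]{Fel}.

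\begin{theorem}\label{thm:bombieri}
Let $n$ be even and $u=(\x^2+\y^2)^{n/2}$.
\begin{enumerate}
\item[a)] For every even $r$ with $2\le r\le n$, we have $\dist_B(u,\M_{n,r})^2=\alpha(n,r)\|u\|_B^2$.
\item[b)] If $r\le n/3$, then $\eps_B(n,r)=\alpha(n,r)$. This applies whenever no filter has size two.
\end{enumerate}
\end{theorem}

\begin{example}
Suppose that all $L$ layers have the same filter size $h\ge2$. If $h$ is even, then $r/n=1/(h-1)$. Theorem~\ref{thm:stairs}, Corollary~\ref{cor:ends} and Theorem~\ref{thm:bombieri} give the following limits as $L\to\infty$, with $L$ even in the second row.
\begin{center}
\begin{tabular}{l|ccc}
 & $h$ odd & $h=2$ & $h\ge4$ even\\ \hline
Euclidean norm & $0$ & $1$ & $1/2$\\
Bombieri norm & $0$ & $1$ & $\frac2\pi\arcsin\bigl((h-1)^{-1/2}\bigr)$
\end{tabular}
\end{center}
For the Bombieri norm, wider even filters reduce the limiting defect. For white data, no width beyond four helps.
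\end{example}

To prove part a), we identify a form $V$ with the trigonometric polynomial $v(t)=V(\cos\frac t2,\sin\frac t2)$ of degree at most $\nu$. Real roots become zeros on $\RR/2\pi\mathbb Z$, rotations become translations, and $u$ becomes the constant $1$. Evaluation at $s$ is represented by the form $(\x\cos\frac s2+\y\sin\frac s2)^n$. This kernel diminishes cyclic sign changes, by results of Sylvester (see \cite{Rez}) and of P\'olya and Schoenberg \cite{PS}. We need a strict version with multiplicities, which we obtain by perturbing the inner product. For $\delta>0$, let
\[
\mathcal D=\Bigl(1-\delta^2\frac{d^2}{dt^2}\Bigr)^n,\qquad\langle v,w\rangle_\delta=\langle\mathcal Dv,w\rangle_B .
\]
This inner product is positive definite and translation invariant, and it tends to the Bombieri product as $\delta\to0$.

A tuple $s=(s_1\le\dots\le s_q)$ with $s_q<s_1+2\pi$ defines $q$ functionals $v\mapsto v^{(a)}(s_i)$, where $a$ is the number of earlier entries equal to $s_i$. They are linearly independent if $q\le n+1$. For two such tuples, let $G(s,t)$ be the matrix of $\delta$-inner products between the vectors that represent their functionals with respect to $\langle\cdot,\cdot\rangle_\delta$.

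\begin{lemma}\label{lem:minors}
If $q\le n+1$ is odd, then $\det G(s,t)>0$.
\end{lemma}

\begin{proof}
We first show that if $v\ne0$ has $Z\ge1$ zeros, counted with multiplicity, then $\mathcal Dv$ has at least $Z$ sign changes. Consider one of the $2n$ factors $1\pm\delta\frac d{dt}$ of $\mathcal D$. It lowers the multiplicity of each zero by one. By Rolle's theorem for $e^{\pm t/\delta}v$, it also creates a sign change between any two cyclically consecutive zeros. So neither the number of zeros nor the number of distinct zeros decreases, and the latter increases whenever a multiple zero is present. There are at most $n$ zeros. After fewer than $n$ factors we therefore reach a polynomial whose zeros are all simple, and all later polynomials have at least $Z$ sign changes.

Suppose that $\det G(s,t)=0$. Then some nonzero combination $v$ of the vectors for $s$ has $q$ zeros, and hence $q+1$ zeros by parity. So $\mathcal Dv$ has at least $q+1$ sign changes. But $\mathcal Dv$ is the same combination of the Bombieri representatives, which are $s_i$-derivatives of $(\x\cos\frac{s_i}2+\y\sin\frac{s_i}2)^n$. As a form, it is annihilated by a product of $q$ real directional derivatives. By Rolle's theorem, a directional derivative with nonzero result lowers the number of real roots of odd multiplicity by at most one. A form annihilated by one directional derivative is a multiple of a power of a linear form, so it has at most one such root. Thus $\mathcal Dv$ has at most $q$ sign changes, a contradiction.

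Finally, replace the functionals by the divided differences $v[s_1,\dots,s_i]$, and likewise for $t$. This multiplies the determinant by a positive factor and makes it continuous on the convex set of all pairs $(s,t)$. It is positive for $s=t$, hence everywhere.
\end{proof}

The next proof combines a sign pattern of the Hessian with translation invariance. Related arguments occur in the theory of monosplines and optimal quadrature \cite{BD}.

\begin{proof}[Proof of Theorem~\ref{thm:bombieri} a)]
Fix $\delta>0$ and let $w\in\M_{n,r}$ be nearest to $u$ in the $\delta$-norm. Since $\langle u,\x^n\rangle_\delta=1$, we have $w\ne0$. Let $t_1<\dots<t_p<t_1+2\pi$ be all its distinct zeros, with multiplicities $\lambda_i$, and put $\Lambda_i=\lambda_1+\dots+\lambda_i$. The number $\Lambda_p$ is even, and $r\le\Lambda_p\le n$. We claim that $p=1$.

Keep the multiplicities fixed and vary the points $t_i$. Let $W(t)\subset\M_{n,r}$ be the subspace with these zeros, and let $\mathcal F(t)=\dist_\delta(u,W(t))^2$. This smooth function has a minimum at the given points. Let $K_s^{(a)}$ represent $v\mapsto v^{(a)}(s)$, and write the projection of $u$ onto $W(t)$ as
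\[
w=u-\sum_{i=1}^p\sum_{a<\lambda_i}y_{i,a}K^{(a)}_{t_i}.
\]
Put $y_i=y_{i,\lambda_i-1}$ and $\omega_i=w^{(\lambda_i)}(t_i)$. Differentiating $\mathcal F=\|u\|_\delta^2-\|w\|_\delta^2$ in $t_i$ gives $\partial_i\mathcal F=2y_i\omega_i$. At the minimum we have $\omega_i\ne0$, and so $y_i=0$ for all $i$.

At this point $\partial_jw$ therefore lies in the span of the $K^{(a)}_{t_i}$ with $a<\lambda_i$. For $i\ne j$, its coefficient on $K^{(\lambda_i-1)}_{t_i}$ is $-\partial_jy_i$. Now differentiate the constraints $w^{(a)}(t_i)=0$. All $\Lambda_p$ functionals vanish on $\partial_jw$, except the one in position $\Lambda_j$, which takes the value $-\omega_j$. If $G$ is the Gram matrix of the $K^{(a)}_{t_i}$, we conclude that
\[
\partial_j\partial_i\mathcal F=2\omega_i\omega_j\,(G^{-1})_{\Lambda_i\Lambda_j}\qquad(i\ne j).
\]
The sign of $\omega_i$ is the sign of $w$ just to the right of $t_i$, so $\omega_i\omega_j$ has sign $(-1)^{\Lambda_i+\Lambda_j}$. By Cramer's rule and Lemma~\ref{lem:minors} with $q=\Lambda_p-1$, the entry of $G^{-1}$ has the same strict sign. So all off-diagonal entries of the Hessian are positive. Its rows sum to zero, because $\mathcal F$ is invariant under a common translation of the $t_i$. If $p\ge2$, its diagonal entries are negative, which is impossible at a minimum. This proves the claim.

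By translation invariance, the $\delta$-distance from $u$ to $\M_{n,r}$ thus equals the $\delta$-distance to the span of $e_r,\dots,e_n$. Letting $\delta\to0$ gives the same statement for the Bombieri norm. It remains to note that $\langle u,e_j\rangle_B=0$ for odd $j$, that $\|u\|_B^2=2^n/\binom n\nu$, and that
\[
\frac{\langle u,e_{2i}\rangle_B^2}{\|u\|_B^2}=2^{-n}\binom n\nu\binom\nu i^2\binom n{2i}^{-1}=2^{-n}\binom{2i}i\binom{n-2i}{\nu-i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bombieri} b)]
If no filter has size two, each even filter contributes at least $3$ to $n$, so $r\le n/3$. By part a), only the upper bound on $\eps_B$ remains.

Let $m=r-1$, and let $\Pi$ be the orthogonal projection onto the span of $e_0,\dots,e_{m-1}$. By \eqref{eq:parity}, $\dist_B(v,\M_{n,r})\le\|\Pi Rv\|_B$ for every form $v$ and every rotation $R$. The forms $(\x+i\y)^{n-l}(\x-i\y)^l$ are eigenvectors of the rotations with distinct characters. After normalization, their coordinates have the same moduli as those of the orthonormal basis
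\[
h_l=2^{-\nu}\binom nl^{1/2}(\x+\y)^{n-l}(\x-\y)^l,\qquad l=0,\dots,n.
\]
Averaging over $R$ therefore gives $\eps_B(n,r)\le\max_l\mu_l$, where $\mu_l=\|\Pi h_l\|_B^2$. We have $\mu_l=\mu_{n-l}$ and $\mu_\nu=\alpha(n,r)$. It suffices to show that $\mu_l\le\mu_\nu$ for $l<\nu$.

Let $Z=\x\partial_\x-\y\partial_\y$ and $E=\y\partial_\x$, so that $E^\top=\x\partial_\y$. Put $X=E+E^\top$, $F=\frac12(Z+E^\top-E)$ and $a_l=\sqrt{(l+1)(n-l)}$. Direct differentiation gives
\[
Ze_l=(n-2l)e_l,\quad Ee_l=a_le_{l+1},\quad Xh_l=(n-2l)h_l,\quad Fh_l=a_lh_{l+1}.
\]
Let $d_l=\langle e_m,h_l\rangle_B$, $p_l=a_ld_ld_{l+1}$ and $\zeta=n-2m>0$. Since $m$ is odd, $d_\nu=0$. Together with $Z=F+F^\top$, this gives
\begin{equation}\label{eq:rec}
p_l+p_{l-1}=\zeta d_l^2,\qquad p_{-1}=p_{\nu-1}=0 .
\end{equation}
Let $\Pi'$ be the projection onto $e_m$ and $Q=\Pi+\frac12\Pi'$. In the basis $(e_j)$ one checks that $QF-FQ=\frac14(X\Pi'+\Pi'X)$. We apply both sides to $h_l$ and pair with $h_{l+1}$ to obtain
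\begin{equation}\label{eq:step}
\Bigl(\mu_{l+1}+\frac{d_{l+1}^2}2\Bigr)-\Bigl(\mu_l+\frac{d_l^2}2\Bigr)=g_lp_l,\qquad
g_l=\frac{n-2l-1}{2a_l^2}=\frac12\Bigl(\frac1{l+1}-\frac1{n-l}\Bigr).
\end{equation}
We have $g_l=\gamma_l+\gamma_{l+1}$, where $\gamma_l=\frac12\int_0^1\frac{t^l-t^{n-l}}{1+t}\,dt$ decreases to $\gamma_\nu=0$. Summing \eqref{eq:step} from $l$ to $\nu-1$ and using \eqref{eq:rec}, we find
\begin{equation}\label{eq:form}
\mu_\nu-\mu_l=\frac{d_l^2}2+\gamma_lp_l+\zeta\sum_{j=l+1}^{\nu}\gamma_jd_j^2\ \ge\ \frac{d_l^2}2+\gamma_la_ld_ld_{l+1}+\zeta\gamma_{l+1}d_{l+1}^2 .
\end{equation}
For $l\in\{0,\nu-2,\nu-1\}$, relation \eqref{eq:rec} shows that $p_l\ge0$, and we are done.

In the remaining cases $l\ge1$, and $y=n-2l-1$ satisfies $5\le y\le n-3$. The quadratic form in \eqref{eq:form} is nonnegative if $\gamma_l^2a_l^2\le2\zeta\gamma_{l+1}$. With $s=\gamma_{l+1}/g_l\le1$, this condition reads $(1-s)^2y\le4\zeta s$. Since $\gamma_{l+1}\ge g_{l+1}/2$, we have
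\[
s\ge\frac{g_{l+1}}{2g_l}\ge\frac{y-2}{2y}\cdot\frac{l+1}{l+2}\ge\frac{y-2}{3y}.
\]
It thus suffices to have $(y+1)^2\le3\zeta(y-2)$. The assumption $r\le n/3$ gives $3\zeta\ge n+6\ge y+9$, and $(y+9)(y-2)-(y+1)^2=5y-19>0$.
\end{proof}

\section{Conclusion}

The parity criterion for filling architectures has a quantitative counterpart, and it depends on the data. For white data, a stride-one LCN is asymptotically filling exactly when it has $n^{o(1)}$ even filters. Even two such filters leave a defect of order $1/\log n$, and polynomially many leave a constant one. For the Bombieri norm and even $n$, up to $o(n)$ even filters are harmless. These statements concern global minima, so they hold for every training method.

Some ranges remain open. For white data, we have not determined the limit at the jumps, where $r$ is of order $n^{1/N}$ with $N\ge2$, nor for $r/n\to c\in(\frac12,1)$. For the Bombieri norm, we have only the lower bound $\alpha(n,r)$ when $r>n/3$, and we have not treated odd $n$. The same question can also be asked for larger strides and higher-dimensional convolutions, where the function space is typically not full-dimensional.

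\end{document}
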